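\documentclass[11pt,a4paper]{article}
\usepackage[left=3cm, right=3cm, top=2cm, bottom=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\begin{center}
\Large\textbf{Optimal designs for $K$-factor two-level models with interactions of any order under narrow and asymmetric restrictions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study linear models with all interactions of up to $d$ out of $K$ two-level factors, when the number of factors at the higher level has to lie between arbitrary bounds $L$ and $U$. Whenever the bounds cause a loss of information, the optimal design uses at most the counts $L$ and $U$ and $d-1$ pairs of consecutive counts. This holds for the $D$-, $A$- and $E$-criterion. For two-factor interactions we decide in closed form which bounds cause a loss. We then derive the asymptotic $D$-efficiency, where $d$ may grow with $K$. For bounds at a distance of order $\sqrt K$ from $K/2$ the loss passes through the successive powers of $d/K$, with explicit constants and explicit limiting designs. The $d+1$ central counts, the fewest that permit estimation, already give an efficiency of $1-(0.1619\ldots+o(1))/d$ at the least favorable $K$.
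\end{abstract}

\section{Introduction}
Items of a psychological test are often generated by switching each of $K$ rules on or off, and a calibration experiment has to estimate how the rules affect the difficulty. Items with very few or very many rules are of little use for this purpose. The number of active rules is therefore kept between two bounds $L$ and $U$, which excludes the full factorial design. The experimenter will want to know which items to use instead and how much precision is lost.

For main effects, \citet{FHS} found the $D$-optimal designs for all bounds. \citet{FS} added two-factor interactions under the symmetry assumption $L+U=K$. They showed that nothing is lost exactly when $(K-2L)^2\geq 3K-2$ for even $K$, or $(K-2L)^2\geq 3K$ for odd $K$, and that otherwise the optimal design uses only the extreme and the central numbers of rules. Their tables show high efficiencies even for tight bounds. They left asymmetric constraints open, especially narrow ones and those which exclude the center.

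Exact designs with a prescribed number of active factors are constructed by \citet{XLD}. Designs without any loss are known in computer science as distributions with bounded independence, and the order of magnitude of the width they require was found by \citet{Bazzi} and \citet{BHLV}. These papers do not treat optimal designs for interaction models below that width.

Here we drop the symmetry assumption and admit interactions of any order. Theorem~\ref{thm:wide} extends the threshold of \citet{FS} to all pairs $L,U$. Theorem~\ref{thm:narrow} extends their description of the optimal support to all bounds, all orders and Kiefer's criteria. Theorems~\ref{thm:window} and~\ref{thm:severe} determine the size of the loss, which for models with interactions was, to our knowledge, available only numerically.

Section~\ref{sec:model} introduces the model, and Section~\ref{sec:info} decomposes the information matrix. Optimal designs are characterized in Section~\ref{sec:opt} and their efficiency is obtained in Section~\ref{sec:eff}. A discussion follows in Section~\ref{sec:disc}. Proofs and tables are collected in two appendices.

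\section{Model, Information and Invariance}
\label{sec:model}
An item is a point $\bm x\in\{-1,+1\}^K$, where $x_i=+1$ means that rule $i$ is active. Observations are uncorrelated, have equal variances, and have mean $\bm f(\bm x)^\top\bm\theta$ with
\[
\bm f(\bm x)=\Bigl(\prod_{i\in A}x_i\Bigr)_{A\subseteq\{1,\ldots,K\},\ |A|\leq d}\,.
\]
There are $p=\sum_{j\leq d}\binom Kj$ parameters, and $d=2$ is the model of \citet{FS}. We assume $K\geq 2d\geq2$ throughout.

The orbit $\mathcal O_k$ consists of the items with $k$ active rules. On it the sum $s=\sum_i x_i$ equals $2k-K$. The design region is $\cX_{L,U}=\mathcal O_L\cup\dots\cup\mathcal O_U$ with $0\leq L\leq U\leq K$. Equivalently,
\[
-a\leq s\leq b\,,\qquad a=K-2L\,,\quad b=2U-K\,.
\]

An approximate design $\xi$ is a probability measure on $\cX_{L,U}$, with information matrix $\bM(\xi)=\sum_{\bm x}\xi(\bm x)\bm f(\bm x)\bm f(\bm x)^\top$. We maximize Kiefer's criteria $\Phi_q(\bM)=(p^{-1}\tr\bM^q)^{1/q}$, $-\infty\leq q\leq0$, where $\Phi_0=\det^{1/p}$, $\Phi_{-1}$ and the smallest eigenvalue $\Phi_{-\infty}$ are the $D$-, $A$- and $E$-criterion. These functions are concave and vanish on singular matrices \citep{Puk}.

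As $\tr\bM(\xi)=p$, we have $\Phi_q\leq1$, with equality only for $\bM(\xi)=\bI_p$, the information matrix of the full factorial design. We call the bounds \emph{wide} if some design on $\cX_{L,U}$ attains $\bI_p$, and \emph{narrow} otherwise. The $D$-efficiency of the region is
\[
\eff=\max_\xi\,\det\bM(\xi)^{1/p}\,.
\]

Averaging a design over all permutations of the rules preserves the total weight of each orbit and does not decrease $\Phi_q$. Hence it suffices to consider invariant designs $\bar\xi=\sum_k\bar w_k\bar\xi_k$, where $\bar\xi_k$ is uniform on $\mathcal O_k$.

\section{Structure of the Information Matrix}
\label{sec:info}
Write $(n)_i=n(n-1)\cdots(n-i+1)$. Let $S_n$ be a sum of $n$ independent uniform signs, and let $P_{n,0},\ldots,P_{n,n}$ be its orthonormal (Krawtchouk) polynomials. They satisfy
\begin{gather}
P_{n,i}(x_1+\dots+x_n)=\binom ni^{-1/2}\sum_{|A|=i}\prod_{l\in A}x_l\qquad\text{on }\{-1,+1\}^n\,,\label{eq:kraw}\\
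sP_{n,i}(s)=\sqrt{(i+1)(n-i)}\,P_{n,i+1}(s)+\sqrt{i(n-i+1)}\,P_{n,i-1}(s)\,.\label{eq:rec}
\end{gather}
The entries of $\bM(\bar\xi)$ are the means of products of $0,\ldots,2d$ distinct coordinates. By~\eqref{eq:kraw}, the matrix $\bM(\bar\xi)$ and the first $2d$ moments of the weights $\bar w_k$ determine each other through an affine map. In particular, $\bM(\bar\xi)=\bI_p$ if and only if $s$ has the same first $2d$ moments as $S_K$.

We also need a block decomposition. It is a version of the known harmonic decomposition of the cube under permutations \citep[see][]{Schrijver,Filmus}. For $0\leq j\leq d$ put
\begin{equation}
\label{eq:omega}
\omega_j(k)=\frac{4^j(k)_j(K-k)_j}{(K)_{2j}}
=\prod_{l=0}^{j-1}\frac{(K-2l)^2-s^2}{(K-2l)(K-2l-1)}\,,\qquad s=2k-K\,.
\end{equation}
For $0\leq m\leq d$ let $K_m=K-2(d-m)$ and $\bm v_m(k)=(P_{K_m,i}(2k-K))_{i=0}^m$, and define
\[
\bB_m=\sum_k\bar w_k\,\omega_{d-m}(k)\,\bm v_m(k)\bm v_m(k)^\top\,,\qquad
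\mu_m=\binom K{d-m}-\binom K{d-m-1}\,.
\]

\begin{lemma}
\label{lem:blocks}
After an orthogonal transformation which does not depend on the weights, $\bM(\bar\xi)$ is block diagonal with $\mu_m$ copies of $\bB_m$, $m=0,\ldots,d$. It is nonsingular if and only if, for each $j=0,\ldots,d$, at least $d-j+1$ orbits with $j\leq k\leq K-j$ have positive weight. A nonsingular design on $\cX_{L,U}$ exists if and only if $U-L\geq d$.
\end{lemma}

From now on we assume $U-L\geq d$. Let $\lambda_m=\mu_m/p$ and $\phi(t)=t-1-\log t\geq0$, and let $\Lambda(\bB)$ be the sum of $\phi$ over the eigenvalues of $\bB$. Comparing dimensions and traces gives
\begin{equation}
\label{eq:trace}
\sum_m\lambda_m(m+1)=\sum_m\lambda_m\tr\bB_m=1\,.
\end{equation}
The loss of a design is therefore a sum of nonnegative terms,
\begin{equation}
\label{eq:loss}
-\frac1p\log\det\bM(\bar\xi)=\sum_{m=0}^d\lambda_m\Lambda(\bB_m)\,.
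\end{equation}

\section{Optimal Designs}
\label{sec:opt}
Let $X=(K+S_K)/2$ be the number of active rules under the full factorial design. For integers $\bm\ell=(\ell_1,\ldots,\ell_{d-1})$ put
\[
Q_{\bm\ell}(k)=(k-L)(U-k)\prod_{i=1}^{d-1}(k-\ell_i)(k-\ell_i-1)\,.
\]
Polynomials with pairs of consecutive zeros are the classical tool for discrete moment problems \citep{KS,Prekopa}, and were applied to bounded independence by \citet{PYY}. In our setting they give the following test.

\begin{lemma}
\label{lem:test}
The bounds are wide if and only if $\E\,Q_{\bm\ell}(X)\geq0$ for all $\bm\ell\in\mathbb Z^{d-1}$.
\end{lemma}

For $d=1$ this is the condition $ab\geq K$ of \citet{FHS}. For two-factor interactions the decisive polynomial can be identified.

\begin{theorem}
\label{thm:wide}
Let $d=2$. The bounds are wide if and only if $ab>K$ and
\[
\Delta=(ab-K)(c^2-1)-2K(b-a)c+K(ab-3K+2)\geq0\,,
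\]
where $c$ is closest to $K(b-a)/(ab-K)$ among the integers with the parity of $K+1$. In this case there is an invariant design with information matrix $\bI_p$ on at most five orbits.
\end{theorem}

For $a=b$ we recover $b^2\geq3K-2$ for even $K$ and $b^2\geq3K$ for odd $K$. Asymmetry can help. For $K=8$ the region $\cX_{0,6}$ is wide, although its largest symmetric subregion $\cX_{2,6}$ is narrow. The construction in the proof yields the weights $(5,0,6,92,45,12,56)/216$ on $\mathcal O_0,\ldots,\mathcal O_6$. Table~\ref{tab:wide} lists the wide regions for $K\leq16$.

We turn to narrow bounds and general $d$.

\begin{theorem}
\label{thm:narrow}
Let the bounds be narrow and $-\infty\leq q\leq0$. For every $\Phi_q$-optimal design there are integers $\ell_1,\ldots,\ell_{d-1}$ such that the design is concentrated on the orbits $\mathcal O_k$ with
\[
k\in\{L,U\}\cup\{\ell_1,\ell_1+1\}\cup\dots\cup\{\ell_{d-1},\ell_{d-1}+1\}\,.
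\]
If $q>-\infty$, the invariant optimal design is unique, and its weights satisfy at least one of the following two conditions: $L>0$ and $\bar w_L^*>0$, or $U<K$ and $\bar w_U^*>0$.
\end{theorem}

Thus an optimal design uses between $d+1$ and $2d$ orbits. For $d=2$ and arbitrary narrow bounds only one index $\ell$ and the weights on $L,\ell,\ell+1,U$ remain to be optimized. If also $L+U=K$ and $q>-\infty$, uniqueness forces $\bar w_k^*=\bar w_{K-k}^*$. Then both boundary orbits are used and the inner orbits are central. This is Theorem~2 of \citet{FS}, now for every finite $q\leq0$.

For main effects, and for symmetric bounds, a $D$-optimal design on a narrow region uses both boundary orbits. This is not true in general.

\begin{lemma}
\label{lem:example}
Let $d=2$, $L=0$ and $U=4$. For all sufficiently large $K$ the invariant $D$-optimal design is supported exactly on $\mathcal O_1$, $\mathcal O_2$ and $\mathcal O_4$.
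\end{lemma}

\section{Efficiency and Limiting Designs}
\label{sec:eff}
By exchanging the two levels we may assume $L+U\leq K$, that is $b\leq a$. Put $\varepsilon=d/K$. In Theorems~\ref{thm:window} and~\ref{thm:severe}, limits refer to sequences in which $d$, $L$ and $U$ may depend on $K$ and
\begin{equation}
\label{eq:regime}
K\to\infty\,,\qquad\varepsilon\log K\to0\,.
\end{equation}
For fixed $m$ the coefficient $\lambda_m$ in~\eqref{eq:loss} is of order $\varepsilon^m$, and $\bB_m$ essentially contains the first $2m$ moments of $s/\sqrt K$. So the optimal design should match as many normal moments as the region permits, and the first mismatch should determine the loss.

To make this precise, let $H_i$ be the monic Hermite polynomials, with $H_0=1$ and $H_{i+1}=zH_i-iH_{i-1}$. Put $\rho_i=H_{i+1}/H_i$ and $\rho_i(\infty)=\infty$. For real $\beta$ and $-\beta<\alpha\leq\infty$ let $r$ be the largest integer for which
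\begin{equation}
\label{eq:r}
\text{all zeros of $H_r$ lie in $(-\alpha,\beta)$}\quad\text{and}\quad\rho_r(\alpha)+\rho_r(\beta)>0\,.
\end{equation}
This condition holds for $r=0$ and fails for large $r$. For finite $\alpha$ define
\begin{align*}
\tau(\gamma)&=\frac{(\alpha+\beta)(\rho_r(\alpha)+\gamma)(\rho_r(\beta)-\gamma)}{(r+1)(\rho_r(\alpha)+\rho_r(\beta))}\,,\\
\kappa(\alpha,\beta)&=\min_{-\rho_r(\alpha)<\gamma<\rho_r(\beta)}\Bigl\{\frac{\gamma^2}{r+1}+\phi(\tau(\gamma))\Bigr\}\,.
\end{align*}
We will see that the minimizer $\gamma^*$ is unique. Further, let $\kappa(\infty,\beta)=\rho_r(\beta)^2/(r+1)$.

\begin{theorem}
\label{thm:window}
Assume~\eqref{eq:regime}, $a/\sqrt K\to\alpha$ and $b/\sqrt K\to\beta$, with $\alpha$, $\beta$ and $r$ as above.
\begin{enumerate}
\item If $d\leq r$, the bounds are wide for large $K$.
\item If $d>r$, then
\[
\eff=1-\bigl(\kappa(\alpha,\beta)+o(1)\bigr)\frac{d(d-1)\cdots(d-r)}{K^{r+1}}\,.
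\]
\item If $d>r$ and $\alpha<\infty$, the distribution of $s/\sqrt K$ under the $D$-optimal design converges weakly to a distribution $\nu^*$ with $r+2$ atoms, which include $-\alpha$ and $\beta$. The atoms are the solutions of $R(z)=R(\beta)$, where
\[
R(z)=z-\frac{(r+1)\tau(\gamma^*)H_r(z)}{H_{r+1}(z)-\gamma^*H_r(z)}\,.
\]
The masses are those for which $H_1,\ldots,H_r$ and $H_{r+1}-\gamma^*H_r$ have mean zero.
\end{enumerate}
If instead $b/\sqrt K\to\infty$, then $1-\eff=o(\varepsilon^n)$ for every fixed $n$.
\end{theorem}

Neither $\kappa$ nor $\nu^*$ depends on $d$. The constant $\kappa$ is positive except at the transitions from $r$ to $r+1$, that is for $\tau(0)=1$, or for $\rho_r(\beta)=0$ if $\alpha=\infty$.

For symmetric bounds, $r$ is the index for which $\beta$ lies above the largest zero of $H_r$ but not above that of $H_{r+1}$. Then $\gamma^*=0$ and
\[
\kappa(\beta,\beta)=\phi\Bigl(\frac{\beta H_{r+1}(\beta)}{(r+1)H_r(\beta)}\Bigr)\,.
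\]
The first cases are given in Table~\ref{tab:limit}. For $d=2$, $K=22$, $L=8$ and $U=14$ the limiting formulae give the efficiency $0.9981$ and the boundary weight $0.306$. The values computed by \citet{FS} are $0.9984$ and $0.286$.

It remains to treat regions which are much thinner than $\sqrt K$ or far from the center. Let $k_0=\min\{U,\lfloor K/2\rfloor\}$ index an admissible orbit closest to the center, and put
\[
s_0=K-2k_0\,,\qquad\omega^*=\omega_d(k_0)=\frac{4^d(k_0)_d(K-k_0)_d}{(K)_{2d}}\,,\qquad
\eta=\max\Bigl\{0,\log\frac K{(U-L)^2}\Bigr\}\,.
\]

\begin{theorem}
\label{thm:severe}
For all $K\geq4d$ we have $\log\eff=\log\omega^*+O(\varepsilon\log K)$ with an absolute constant. If~\eqref{eq:regime} holds and $s_0^2/K+\eta\to\infty$, then
\[
-\log\eff=(1+o(1))\,(-\log\omega^*+\varepsilon\eta)\,.
\]
\end{theorem}

Every sequence satisfying~\eqref{eq:regime} has a subsequence which falls under Theorem~\ref{thm:window} or the second part of Theorem~\ref{thm:severe}. For example, if $d$ is fixed and $U/K\to u<1/2$, then $\eff\to(4u(1-u))^d$, whatever the lower bound. Excluding the center is thus costly. A thin region around the center costs little, uniformly in $K$.

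\begin{corollary}
\label{cor:central}
Let $L=\lfloor(K-d)/2\rfloor$ and $U=L+d$. As $d\to\infty$,
\[
\inf_{K\geq2d}\eff=1-\frac{\kappa^*+o(1)}d\,,\qquad
\kappa^*=\max_{0<t\leq1}t\,\phi(t)=0.1619\ldots
\]
\end{corollary}

Every symmetric region on which the model is estimable contains these $d+1$ orbits, so its efficiency is at least as large.

\section{Discussion}
\label{sec:disc}
Theorems~\ref{thm:wide} and~\ref{thm:narrow} carry the results of \citet{FS} over to all asymmetric bounds. Two features are new. The inner orbits need not be central, and a boundary orbit may be omitted. The first part of Theorem~\ref{thm:narrow} uses only concavity and permutation invariance, so it applies to any such criterion under which the full factorial design is strictly better than all designs on the region.

For finite $K$ the inner orbits and the weights still have to be found numerically, by maximizing a concave function of the small matrices $\bB_m$. Theorem~\ref{thm:window} locates the orbits which keep a positive weight in the limit, but not those whose weight vanishes. At the transitions where $\kappa=0$, and for $b/\sqrt K\to\infty$ with unbounded $d$, it gives only an upper bound for the loss. The exact order in these cases remains open.

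\section*{Appendix A: Proofs}
\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
Let $\mathcal H_j$ be the span of the products $(x_{i_1}-x_{i_2})\cdots(x_{i_{2j-1}}-x_{i_{2j}})$ with distinct indices. For $0\leq j\leq K/2$ these are the Specht modules of shape $(K-j,j)$. They are absolutely irreducible, pairwise nonisomorphic, and of dimension $\binom Kj-\binom K{j-1}$ \citep{James}.

By Schur's lemma, different $\mathcal H_j$ are orthogonal under $\bar\xi_k$, and on $\mathcal H_j$ the inner product given by $\bar\xi_k$ is a multiple of that given by the full factorial design. Evaluating at one generator shows that the factor is the ratio of the two probabilities of $\{x_1\neq x_2,\ldots,x_{2j-1}\neq x_{2j}\}$. This ratio is $\omega_j(k)$.

Consider the functions $h\cdot P_{K_m,i}(s)$, $0\leq i\leq m\leq d$, where $h$ runs through a basis of $\mathcal H_{d-m}$ which is orthonormal under the full factorial design. They have degree at most $d$, their number is $\sum_m(m+1)\mu_m=p$, and their Gram matrix under $\bar\xi$ consists of the blocks $\bB_m$. Since
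\begin{equation}
\label{eq:binom}
2^{-K}\binom Kk\omega_j(k)=2^{-(K-2j)}\binom{K-2j}{k-j}\,,
\end{equation}
all blocks of the full factorial design are identity matrices. So the change of basis from $\bm f$ is orthogonal.

By~\eqref{eq:rec} the leading coefficient of $P_{n,i}$ is $(i!\,(n)_i)^{-1/2}$. The Cauchy--Binet formula gives
\begin{equation}
\label{eq:CB}
\det\bB_m=\prod_{i=0}^m\frac1{i!\,(K_m)_i}\ \sum_{|Z|=m+1}\ \prod_{k\in Z}\bar w_k\omega_{d-m}(k)\prod_{\substack{k,k'\in Z\\k<k'}}4(k'-k)^2\,,
\end{equation}
where $Z\subseteq\{L,\ldots,U\}$. As $\omega_j(k)>0$ exactly for $j\leq k\leq K-j$, the condition for nonsingularity follows. For $j=0$ it requires $U-L\geq d$. Conversely, a set of $d+1$ consecutive integers in $[0,K]$ either has at most $j$ elements outside $[j,K-j]$, or contains all $K-2j+1\geq d-j+1$ integers of this interval.
\end{proof}

We identify a vector of moments up to order $2d$ with a linear functional $\cL$ on the polynomials of degree at most $2d$, with $\cL(1)=1$. If $U-L\geq2d$, the moment vectors of distributions on $\{L,\ldots,U\}$ form a cyclic polytope of dimension $2d$. By the evenness condition of \citet{Gale}, the vertices of a facet are either $L$, $U$ and $d-1$ disjoint pairs of consecutive inner points, or $d$ disjoint pairs of consecutive points. The polytope is therefore described by finitely many inequalities of the two kinds
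\begin{equation}
\label{eq:facets}
\cL(Q_{\bm\ell})\geq0\qquad\text{and}\qquad\cL\Bigl(\prod_{i=1}^d(k-\ell_i)(k-\ell_i-1)\Bigr)\geq0\,.
\end{equation}
Those of the second kind hold for every finitely supported distribution on the integers.

\begin{proof}[Proof of Lemma~\ref{lem:test}]
The condition is necessary because $Q_{\bm\ell}\geq0$ on $\{L,\ldots,U\}$. For $U-L\geq2d$ it is sufficient by~\eqref{eq:facets}. For $U-L<2d$ it cannot hold. Indeed, $d-1$ pairs then cover all integers strictly between $L$ and $U$. The corresponding $Q_{\bm\ell}$ is nonpositive on $\mathbb Z$ and has at most $2d<K+1$ zeros, so $\E\,Q_{\bm\ell}(X)<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
Let $S=S_K$ and $W(s)=(s+a)(b-s)$. The odd moments of $S$ vanish, $\E S^2=K$ and $\E S^4=3K^2-2K$. Hence $\E W(S)=ab-K$, $\E[SW(S)]=K(b-a)$, and for $c=2\ell+1-K$
\begin{align*}
16\,\E\,Q_\ell(X)&=\E\bigl[W(S)((S-c)^2-1)\bigr]\\
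&=(ab-K)(c^2-1)-2K(b-a)c+K(ab-3K+2)\,.
\end{align*}
A design with information $\bI_p$ uses at least three orbits, so $ab-K>0$ is necessary. The quadratic in $c$ then has its minimum at $c_0=K(b-a)/(ab-K)$, and the criterion follows from Lemma~\ref{lem:test}. By Carath\'eodory's theorem five orbits suffice to match four moments.

We add an explicit design for wide bounds. Expectations of polynomials of degree at most four in $S$ may now be computed under some design on the region. In particular $c_0=\E[SW(S)]/\E W(S)$ lies in $[-a+2,b-2]$. Since $U-L\geq4$ by the preceding proof, we can choose $c$ such that $-a<c-1\leq c_0\leq c+1<b$.

Let $\bar\xi'$ give to each of the four orbits with $s\in\{-a,c-1,c+1,b\}$ the expectation at $S$ of the corresponding cubic Lagrange polynomial. The two outer weights are nonnegative because their polynomials are nonnegative on the region. The two inner weights are positive multiples of $c+1-c_0$ and $c_0-c+1$. This design has the first three moments of $S$, and its fourth moment is $\E S^4+\Delta$.

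Let $u$ be the largest integer with $u\leq\sqrt K$ and the parity of $K$. Let $\bar\xi''$ be the symmetric design on $s\in\{\pm u,\pm(u+2)\}$ with second moment $K$. We have $2K(b-\sqrt K)=\E[(b-S)(S+\sqrt K)^2]>0$, and likewise $a>\sqrt K$, so $\bar\xi''$ is supported in the region. Its fourth moment is $\E S^4-\Delta'$, where
\[
\Delta'=\E\bigl[(S^2-u^2)(S^2-(u+2)^2)\bigr]>0\,,
\]
because the integrand is nonnegative and $S$ takes more than four values. Thus $(\Delta'\bar\xi'+\Delta\bar\xi'')/(\Delta+\Delta')$ has information matrix $\bI_p$.
\end{proof}

As in \citet{FHS} and \citet{FS}, the next proof compares the restricted optimum with the full factorial design. We use~\eqref{eq:facets} in place of their analysis of the sensitivity function.

\begin{proof}[Proof of Theorem~\ref{thm:narrow}]
For $U-L<2d$ the first assertion is trivial, so let $U-L\geq2d$. By averaging we may take the optimal design to be invariant. Let $\cL$ be its moment functional, $\bM$ its information matrix, and $\cL_0$ the functional of $X$.

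Suppose that $\cL$ satisfies all inequalities of the first kind in~\eqref{eq:facets} strictly. For small $t>0$ they remain true for $(1-t)\cL+t\cL_0$. Those of the second kind hold for both $\cL$ and $\cL_0$. So $(1-t)\bM+t\bI_p$ is the information matrix of a design on $\cX_{L,U}$. As the bounds are narrow, $\Phi_q(\bM)<1$ and
\[
\Phi_q((1-t)\bM+t\bI_p)\geq(1-t)\Phi_q(\bM)+t>\Phi_q(\bM)\,,
\]
a contradiction. Hence $\cL(Q_{\bm\ell})=0$ for some $\bm\ell$, and the weights are concentrated on the zeros of $Q_{\bm\ell}$.

Let $q>-\infty$. The functions $-\log\det\bM$ and $\tr\bM^q$, $q<0$, are strictly convex on the positive definite matrices. So all optimal designs, invariant or not, have the same matrix $\bM$. All invariant ones share $\cL$ and are thus concentrated on one common set of at most $2d$ orbits. This is also true for $U-L<2d$. On such a set the moments determine the weights.

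Finally, suppose that both boundary conditions fail. Reversing the sign of $x_i$ in all support points then gives another design on $\cX_{L,U}$. Its information matrix is $\mathbf D_i\bM\mathbf D_i$, where $\mathbf D_i$ is diagonal with entry $-1$ for the sets $A\ni i$ and $+1$ otherwise. This matrix has the same eigenvalues as $\bM$. It is therefore optimal and equal to $\bM$. As this holds for every $i$, the matrix $\bM$ is diagonal. Thus $\bM=\bI_p$, which is impossible for narrow bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:example}]
For the optimal design put $\psi_m(k)=\lambda_m\omega_{2-m}(k)\bm v_m(k)^\top\bB_m^{-1}\bm v_m(k)$. By Lemma~\ref{lem:blocks} and the equivalence theorem of \citet{KW}, $\psi=\psi_0+\psi_1+\psi_2\leq1$ on $\{0,\ldots,4\}$, with equality where $\bar w_k>0$. All three terms are nonnegative there. We have $\lambda_0=1-O(1/K)$, $\lambda_1\sim2/K$ and $\lambda_2=O(K^{-2})$.

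Since $\omega_2(k)/\omega_2(4)\to k(k-1)/12$, the inequality $\psi_0(4)\leq1$ gives $\bar w_k=O(1/K)$ for $k\leq3$. Hence $\psi_0(k)\to k(k-1)/12$. The polynomial $\psi_2$ has degree four, is nonnegative on $\mathbb R$, and is bounded at five points. From any sequence of values of $K$ we can therefore select a subsequence on which $\psi_2$ converges and $K\bar w_k\to y_k$ for $k\leq3$.

Put $V=\sum_{k\leq3}y_kk(4-k)^2$. From
\[
\psi_1(k)=\lambda_1\,\frac{\omega_1(k)\sum_i\bar w_i\omega_1(i)(k-i)^2}{\sum_{i<i'}\bar w_i\bar w_{i'}\omega_1(i)\omega_1(i')(i'-i)^2}\leq1
\]
we obtain $V>0$ and $\psi_1(k)\to2k(4-k)^2/V$. The limits of $\psi_0+\psi_1$ at $k=0,1,2,3$ are thus
\[
0\,,\qquad\frac{18}V\,,\qquad\frac16+\frac{16}V\,,\qquad\frac12+\frac6V\,.
\]
As $\sum_k\bar w_k\psi_2(k)=3\lambda_2$, we have $\psi_2(k)\to0$ for $k=4$ and whenever $y_k>0$. So the four limits are at most $1$, with equality if $y_k>0$. Some $y_k$ is positive, which forces $V=96/5$ and $y_2>0$. The limits are then $0$, $15/16$, $1$ and $13/16$.

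The limit of $\psi_2$ is nonnegative and vanishes at $2$ and $4$, so it equals $t(k-2)^2(k-4)^2$ for some $t\geq0$. At $k=1$ we get $9t\leq1/16$. Consequently $\lim\psi(0)\leq4/9$ and $\lim\psi(3)\leq13/16+1/144<1$. This shows $\bar w_0=\bar w_3=0$ for large $K$. The other three orbits are all needed by Lemma~\ref{lem:blocks}.
\end{proof}

For the efficiency results let $K\geq4d$. We first record some estimates. The ratio $\binom K{d-m}/\binom Kd$ equals $(d)_m/(K-d+m)_m$. Hence
\begin{equation}
\label{eq:lambda}
\lambda_m\leq(4\varepsilon/3)^m\ \text{ for all }m\,,\qquad
\lambda_m\sim(d)_m/K^m\asymp\varepsilon^m\ \text{ for fixed $m\leq d$ as }\varepsilon\to0\,.
\end{equation}
Under~\eqref{eq:regime}, equation~\eqref{eq:omega} gives, uniformly for $j\leq d$ and $s^2=O(K\log K)$,
\begin{equation}
\label{eq:logomega}
\log\omega_j(k)=-(1+o(1))\,js^2/K^2+O(\varepsilon)=o(1)\,.
\end{equation}
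By~\eqref{eq:rec}, for fixed $i$ the polynomial $P_{K_m,i}(\sqrt Kz)$ converges coefficientwise to $H_i(z)/\sqrt{i!}$.

The next lemma allows us to disregard the large blocks.

\begin{lemma}
\label{lem:trunc}
Let $0\leq n\leq d$. The blocks of every invariant design on $\cX_{L,U}$ satisfy
\[
\log\eff\geq\sum_{m\leq n}\lambda_m\log\det\bB_m+\sum_{m>n}\lambda_m(m+1)\log\omega^*-O(\varepsilon^{n+1}\log K)\,,
\]
where the constant depends only on $n$.
\end{lemma}
\begin{proof}
Within the range $j\leq k\leq K-j$, changing $j$ or $k$ by one changes $\log\omega_j(k)$ by $O(\log K)$. For $j=d-m$, the admissible $k$ in this range form an interval which contains $k_0$ and, by Lemma~\ref{lem:blocks}, at least $m+1$ integers. Choose a set $Z$ of $m+1$ consecutive ones containing $k_0$. Then
\begin{equation}
\label{eq:near}
\log\omega_{d-m}(k)=\log\omega^*+O(m\log K)\qquad\text{for }k\in Z\,.
\end{equation}
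Mix the given design with a proportion $\delta=K^{-n-1}$ of the design with equal weights on all admissible orbits. For $m\leq n$ the new block is at least $(1-\delta)\bB_m$, which costs $O(\delta)=O(\varepsilon^{n+1})$ in total. For $m>n$ the term $Z$ in~\eqref{eq:CB} shows that the logarithm of the new determinant is at least $(m+1)\log\omega^*-O(m^2\log K)$. Finally, $\sum_{m>n}m^2\lambda_m=O(\varepsilon^{n+1})$ by~\eqref{eq:lambda}.
\end{proof}

If~\eqref{eq:regime} holds and $s_0^2=O(K\log K)$, the second sum in Lemma~\ref{lem:trunc} is absorbed by the error term, in view of~\eqref{eq:lambda} and~\eqref{eq:logomega}.

We also use a form of the classical solution of the moment problem on an interval \citep[see][]{KS}. That theory was applied to bounded independence by \citet{BGP}. The moment space of order $2n$ of an interval is the set of vectors of the first $2n$ moments of distributions on it.

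\begin{lemma}
\label{lem:moments}
Let $n\geq1$, and let $\cL$ be a positive definite functional on the polynomials of degree at most $2n$ with $\cL(1)=1$. Let $\pi_0,\ldots,\pi_n$ be its monic orthogonal polynomials, $h_i=\cL(\pi_i^2)$, and
\[
R(z)=z-\frac{h_n\pi_{n-1}(z)}{h_{n-1}\pi_n(z)}\,.
\]
Then $\cL$ belongs to the moment space of a compact interval $[-\alpha,\beta]$ if and only if the zeros of $\pi_n$ lie in $(-\alpha,\beta)$ and $R(-\alpha)\leq R(\beta)$. If this inequality is strict, $\cL$ is an interior point. In the case of equality the representing distribution is unique, and its atoms are the $n+1$ solutions of $R(z)=R(\beta)$.
\end{lemma}
\begin{proof}
A representing distribution has at least $n+1$ support points, so the zeros of $\pi_n$ lie in $(-\alpha,\beta)$. By interlacing, $\chi=\pi_{n-1}/\pi_n$ is positive at $\beta$ and negative at $-\alpha$. Put $t=(\alpha+\beta)/(\chi(\beta)-\chi(-\alpha))$. For a suitable $y$ the polynomial $(z-y)\pi_n-t\pi_{n-1}$ vanishes at both endpoints. It equals $(z+\alpha)(z-\beta)g$ with $g$ monic of degree $n-1$, and orthogonality gives
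\[
0\leq\cL\bigl((z+\alpha)(\beta-z)g^2\bigr)=th_{n-1}-h_n\,.
\]
This inequality is equivalent to $R(-\alpha)\leq R(\beta)$. In the case of equality the distribution is carried by the endpoints and the zeros of $g$, and hence is unique.

Conversely, $R$ increases from $-\infty$ to $\infty$ on each of the $n+1$ intervals cut out by the zeros of $\pi_n$. Under the stated conditions the $n+1$ solutions of $R(z)=R(\beta)$ therefore lie in $[-\alpha,\beta]$. They are the zeros of the next orthogonal polynomial for a suitable choice of the moment of order $2n+1$. The Gauss quadrature on them has positive weights and represents $\cL$. With strict inequality all conditions are open in $\cL$.
\end{proof}

Let $\mathbf G(\cL)$ be the Gram matrix of $H_i/\sqrt{i!}$, $i=0,\ldots,n$, under $\cL$.

\begin{lemma}
\label{lem:construct}
Assume~\eqref{eq:regime}, $a/\sqrt K\to\alpha$ and $b/\sqrt K\to\beta$, where the limits may be $+\infty$. Fix $n\geq1$. Let $\cL$ be an interior point of the moment space of order $2n$ of a compact subinterval of $[-\alpha,\beta]$, and let $\cL$ have the standard normal moments up to order $2n-2$. If $d\geq n$, then
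\[
-\log\eff\leq\lambda_n\bigl(\Lambda(\mathbf G(\cL))+o(1)\bigr)\,.
\]
If $d\leq n$ and $\cL$ has the standard normal moments up to order $2n$, the bounds are wide for large $K$.
\end{lemma}
\begin{proof}
The point $\cL$ is interior to the convex hull of finitely many vectors $(z,\ldots,z^{2n})$ with $z$ in the subinterval. Replace each of these $z$ by the nearest admissible value of $s/\sqrt K$. For large $K$ the new convex hull still contains a fixed neighborhood of $\cL$. The moments of $S_K/\sqrt K$ converge to the normal ones, and the last assertion follows.

For the same reason there are invariant designs under which $z=s/\sqrt K$ is uniformly bounded, has exactly the moments of $S_K/\sqrt K$ up to order $2n-2$, and has moments converging to $\cL$ up to order $2n$. We estimate their blocks. By~\eqref{eq:logomega}, $\bB_n\to\mathbf G(\cL)$, which is positive definite as $\cL$ is an interior point.

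Let $m=n-i$ with $i\geq1$. By~\eqref{eq:omega}, $\omega_{d-m}$ is a bounded constant times a product of at most $d$ factors $1-u_lz^2$ with $0<u_l\leq4/K$. So it is a polynomial in $z$ of degree at most $2i-2$ plus a remainder $O(\varepsilon^iz^{2i}e^{4\varepsilon z^2})$. After multiplication by an entry of $\bm v_m\bm v_m^\top$, the polynomial part has degree at most $2n-2$. It thus has the same mean under our design as under the full factorial design, for which the block is the identity. The remainder contributes $O(\varepsilon^i)$ under both designs, because $\E\exp(S_K^2/(4K))$ is bounded. Hence
\[
\bB_m=\bI_{m+1}+O(\varepsilon^i)\,,\qquad\lambda_m\Lambda(\bB_m)=O(\varepsilon^{n-i}\varepsilon^{2i})=o(\lambda_n)\,.
\]

For $m>n$, the recursion~\eqref{eq:rec} and the boundedness of $z$ give $\tr\bB_m\leq C^m$ with $C$ independent of $m$ and $K$. By~\eqref{eq:trace} and~\eqref{eq:lambda},
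\begin{align*}
-\sum_{m\leq n}\lambda_m\log\det\bB_m
&=\sum_{m\leq n}\lambda_m\Lambda(\bB_m)+\sum_{m>n}\lambda_m(\tr\bB_m-m-1)\\
&=\lambda_n\bigl(\Lambda(\mathbf G(\cL))+o(1)\bigr)\,.
\end{align*}
Lemma~\ref{lem:trunc} completes the proof, since $\varepsilon^{n+1}\log K=o(\lambda_n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
For the normal moments up to order $2n$, the function $R$ in Lemma~\ref{lem:moments} is the odd function $\rho_n$. If $r\geq1$, condition~\eqref{eq:r} thus shows that the normal moments up to order $2r$ are an interior point for $[-\alpha,\beta]$, where $\alpha=\infty$ is to be replaced by a large finite value. Lemma~\ref{lem:construct} gives part~1. If $b/\sqrt K\to\infty$, then also $a/\sqrt K\to\infty$. The same lemma then applies to the normal moments for every $n$, with $\Lambda(\mathbf G(\cL))=0$. This gives the final assertion.

Let $d>r$. Consider a positive definite functional of order $2r+2$ which has the normal moments up to order $2r$. Its monic orthogonal polynomials are $H_0,\ldots,H_r$ and $\pi_{r+1}=H_{r+1}-\gamma H_r$ for some $\gamma$, and $h_{r+1}=(r+1)!\,\tau$ for some $\tau>0$. These two numbers parametrize the last two moments, and we denote the functional by $\cL_{\gamma,\tau}$. Its matrix $\mathbf G$ has determinant $\tau$ and trace $r+1+\tau+\gamma^2/(r+1)$. Therefore
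\[
\Lambda(\mathbf G(\cL_{\gamma,\tau}))=F(\gamma,\tau):=\frac{\gamma^2}{r+1}+\phi(\tau)\,.
\]

Suppose $\alpha<\infty$. As $\rho_r$ increases between its poles, the zeros of $\pi_{r+1}$ lie in $(-\alpha,\beta)$ if and only if $-\rho_r(\alpha)<\gamma<\rho_r(\beta)$. Moreover,
\[
R(\beta)-R(-\alpha)=\alpha+\beta-(r+1)\tau\Bigl(\frac1{\rho_r(\beta)-\gamma}+\frac1{\rho_r(\alpha)+\gamma}\Bigr)\,.
\]
By Lemma~\ref{lem:moments}, $\cL_{\gamma,\tau}$ lies in the moment space exactly when $(\gamma,\tau)$ lies in the convex set $T=\{0<\tau\leq\tau(\gamma)\}$, and it is an interior point if $\tau<\tau(\gamma)$. The function $F$ is strictly convex, tends to infinity as $\tau\to0$, and has the single critical point $(0,1)$. By the maximality of $r$ this point is not interior to $T$. So $F$ has a unique minimizer on $T$, which has the form $(\gamma^*,\tau(\gamma^*))$, and the minimum is $\kappa(\alpha,\beta)$.

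For $\alpha=\infty$ put $T=\{\gamma\leq\rho_r(\beta),\ \tau>0\}$. Every interior point of $T$ gives an interior point of the moment space of $[-\alpha',\beta]$ for large finite $\alpha'$, by the last display with $\alpha'$ in place of $\alpha$. The maximality of $r$ now means $\rho_r(\beta)\leq0$, so the minimum of $F$ on $T$ is $\kappa(\infty,\beta)$.

In both cases we apply Lemma~\ref{lem:construct} with $n=r+1$ to interior points of $T$ approaching the minimizer. Writing $\kappa=\kappa(\alpha,\beta)$, we get
\begin{equation}
\label{eq:upper}
-\log\eff\leq\lambda_{r+1}(\kappa+o(1))\,.
\end{equation}

For the converse consider the invariant $D$-optimal designs. By~\eqref{eq:loss}, \eqref{eq:lambda} and~\eqref{eq:upper}, $\bB_r$ tends to the identity, and $\bB_{r+1}$ stays in a compact set of positive definite matrices. Let $\nu_K$ be the measure with mass $\bar w_k\omega_{d-r-1}(k)$ at $(2k-K)/\sqrt K$. Then $\bB_{r+1}$ is the Gram matrix under $\nu_K$ of polynomials converging to $H_i/\sqrt{i!}$. So every subsequence has a further subsequence on which the moments of $\nu_K$ up to order $2r+2$ converge to a positive definite functional $\cL$. We have
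\[
\omega_{d-r}=\omega_{d-r-1}\cdot\frac{K_{r+1}^2-Kz^2}{K_{r+1}(K_{r+1}-1)}\,,
\]
and the last factor converges to $1$ coefficientwise. The convergence of $\bB_r$ to the identity therefore shows that $\cL$ has the normal moments of orders $0,\ldots,2r$. Thus $\cL=\cL_{\gamma,\tau}$ for some $\gamma$ and $\tau$.

We check that $(\gamma,\tau)\in T$. For $\alpha<\infty$, any weak limit of the $\nu_K$ along the subsequence represents $\cL$ on $[-\alpha,\beta]$. For $\alpha=\infty$, let $y$ be the largest zero of $\pi_{r+1}$ and $g=\pi_{r+1}/(z-y)$. Passing to the limit gives $0\leq\cL((\beta-z)g^2)=(\beta-y)\cL(g^2)$. Hence $y\leq\beta$ and $\gamma=\rho_r(y)\leq\rho_r(\beta)$.

It follows that $\Lambda(\bB_{r+1})\to F(\gamma,\tau)\geq\kappa$ along the subsequence. With~\eqref{eq:loss}, \eqref{eq:lambda} and~\eqref{eq:upper} this proves part~2, and it shows that $F(\gamma,\tau)=\kappa$. For $\alpha<\infty$ every weak limit of $\nu_K$ thus represents $\cL_{\gamma^*,\tau(\gamma^*)}$, and equals $\nu^*$ by Lemma~\ref{lem:moments}. As $\omega_{d-r-1}\to1$ uniformly on the region, part~3 follows.
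\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:severe}]
Lemma~\ref{lem:trunc}, with $n=0$ and the design $\bar\xi_{k_0}$, gives $\log\eff\geq\log\omega^*-O(\varepsilon\log K)$. On the other hand, $\omega_j(k)\leq\omega_j(k_0)$ for all admissible $k$. By~\eqref{eq:kraw}, $P_{K_m,i}(2k-K)^2\leq K^i$ whenever $\omega_{d-m}(k)>0$. Hadamard's inequality and~\eqref{eq:near} give
\[
\log\det\bB_m\leq(m+1)\log\omega^*+O(m^2\log K)
\]
for every invariant design. Summing with the coefficients $\lambda_m$ proves the first assertion.

Now let $\sigma=s_0^2/K+\eta\to\infty$. By passing to subsequences we may assume that $s_0^2/(K\log K)$ either tends to infinity or is bounded. In the first case~\eqref{eq:omega} gives $-\log\omega^*\geq\varepsilon s_0^2/K-O(\varepsilon)$. This dominates $\varepsilon\log K\geq\varepsilon\eta$, so the first assertion suffices. In the second case, by~\eqref{eq:logomega}, we have to show that $-\log\eff\sim\varepsilon\sigma$.

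Choose an admissible $k_1$ with $|k_1-k_0|=\lceil\frac12\min\{U-L,\sqrt K\}\rceil$, and put weight $1/2$ on each of $k_0$ and $k_1$. We have $(2k_1-K)^2/K\leq s_0^2/K+o(\sigma)$. By~\eqref{eq:logomega} and~\eqref{eq:CB},
\[
-\log\det\bB_0\leq\varepsilon\bigl(s_0^2/K+o(\sigma)\bigr)\,,\qquad-\log\det\bB_1=\eta+O(1)\,.
\]
Lemma~\ref{lem:trunc} with $n=1$ yields $-\log\eff\leq(1+o(1))\varepsilon\sigma$, which tends to zero.

For the optimal design, \eqref{eq:loss} now shows that the scalar $\bB_0$ tends to $1$. Since $\omega_d\leq\omega_{d-1}K_1/(K_1-1)$, we get $t=\sum_k\bar w_k\omega_{d-1}(k)\geq1-o(1)$. Let $\bar z$ and $v$ be the mean and variance of $s/\sqrt{K_1}$ under the weights $\bar w_k\omega_{d-1}(k)/t$. Then $\bar z^2\geq(s_0^2-1)/K$, $v\leq(U-L)^2/K_1$, and
\[
\Lambda(\bB_1)=t\bar z^2+\phi(t)+\phi(tv)\,.
\]
The sum of the last two terms is nonnegative, and it is at least $t-2\log t-2-\log v\geq-2-\log v$. So it is at least $\eta-O(1)$. Hence $\Lambda(\bB_1)\geq(1-o(1))\sigma$, and~\eqref{eq:loss} gives the matching lower bound.
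\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:central}]
Let $d\to\infty$, and let $K\geq2d$ depend on $d$ in any way. We may pass to subsequences.

First let $K\leq d^{3/2}$, and put $\bM_0=2^{-K}\sum_{\bm x\in\cX_{L,U}}\bm f(\bm x)\bm f(\bm x)^\top$. The information matrix of the uniform design on the region is at least $\bM_0$. The eigenvalues of $\bM_0$ are at most $1$, and by Hoeffding's inequality
\[
p^{-1}\tr(\bI_p-\bM_0)\leq\mathrm P(|S_K|>d)\leq2e^{-\sqrt d/2}\,.
\]
By~\eqref{eq:binom} and~\eqref{eq:CB} the blocks of $\bM_0$ have determinants at least $2^{-K(m+1)}K^{-m(m+1)}\geq e^{-K^3}$. So every eigenvalue $t$ of $\bM_0$ is at least $e^{-K^3}$, and
\[
-\log t\leq(1-t)(1-\log t)\leq(1-t)(1+K^3)\,.
\]
Thus $-\log\eff\leq2(1+K^3)e^{-\sqrt d/2}=o(1/d)$.

Now let $K>d^{3/2}$, so that~\eqref{eq:regime} holds, and let $d^2/K\to t\in[0,\infty]$. Both $a$ and $b$ differ from $d$ by at most one. If $t=0$, Theorem~\ref{thm:severe} gives $d(1-\eff)\sim(d^2/K)\log(K/d^2)\to0$. In the other cases Theorem~\ref{thm:window} applies with $\alpha=\beta=\sqrt t$. For $0<t\leq1$ we have $r=0$ and $d(1-\eff)\to t\phi(t)$. For $1<t<\infty$ we have $r\geq1$ and $1-\eff=O(\varepsilon^2)=O(d^{-2})$. For $t=\infty$ we have $1-\eff=o(\varepsilon^2)=o(1/d)$. Every $t\in(0,1]$ occurs for some sequence, and the result follows.
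\end{proof}

\section*{Appendix B: Tables}
\begin{table}[!ht]
\centering
\caption{Smallest $U$ for which the bounds are wide when $d=2$, from Theorem~\ref{thm:wide}. A dash means that there is no such $U$.}
\label{tab:wide}
\begin{tabular}{l|rrrrrrrrrrrrr}
\hline
$K$&4&5&6&7&8&9&10&11&12&13&14&15&16\\
\hline
$L=0$&4&4&5&6&6&7&7&8&9&9&10&10&11\\
$L=1$&--&5&5&6&7&7&8&8&9&9&10&10&11\\
$L=2$&--&--&--&--&8&8&8&8&9&10&10&11&11\\
$L=3$&--&--&--&--&--&--&10&9&9&10&10&11&11\\
$L=4$&--&--&--&--&--&--&--&--&--&12&11&11&12\\
$L=5$&--&--&--&--&--&--&--&--&--&--&--&14&13\\
\hline
\end{tabular}
\end{table}

\begin{table}[!ht]
\centering
\caption{Limiting $D$-optimal designs for symmetric bounds and any $d>r$, from Theorem~\ref{thm:window}. The constant in the loss is $\phi(\tau(0))$.}
\label{tab:limit}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{ccccc}
\hline
$r$&range of $\beta^2$&$\tau(0)$&inner atoms&mass at $\beta$\\
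\hline
0&$(0,1]$&$\beta^2$&none&$\frac12$\\
1&$(1,3]$&$\frac{\beta^2-1}2$&$0$&$\frac1{2\beta^2}$\\
2&$(3,3+\sqrt6]$&$\frac{\beta^2(\beta^2-3)}{3(\beta^2-1)}$&$\pm\sqrt{\frac{\beta^2-3}{\beta^2-1}}$&$\frac1{\beta^4-2\beta^2+3}$\\
3&$(3+\sqrt6,5+\sqrt{10}]$&$\frac{\beta^4-6\beta^2+3}{4(\beta^2-3)}$&$0,\ \pm\sqrt{\frac{3\beta^2-15}{\beta^2-3}}$&$\frac3{\beta^2(\beta^4-6\beta^2+15)}$\\
\hline
\end{tabular}
\end{table}

\clearpage
\end{document}
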